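\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\Der}{\mathrm{Der}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\re}{\mathrm{Re}\,}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
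\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\title{\large\textbf{CAUSAL INFERENCE ON PROCESS GRAPHS\\ WITH LATENT PROCESSES}\\ \normalsize\textbf{WHAT THE SPECTRUM DETERMINES}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The process graph of a structural vector autoregressive (SVAR) process records which processes act on which, but not at which lags. We study what the spectrum of the observed processes reveals about this graph and its causal effects, for generic Gaussian SVAR processes of infinite order. Feedback and contemporaneous effects are allowed. First, if the latent processes are exogenous and satisfy a matching condition, then the spectrum determines the entire graph, including the number of latent processes and their children. The number of latent processes can be quadratic in the number of observed ones. For these graphs we also give a necessary and sufficient graphical criterion for the identifiability of each observed link. Second, for an arbitrary graph with arbitrary latent processes, every causal effect obeys a dichotomy. Either any band of frequencies determines it up to finitely many values, or infinitely many values remain possible when only a suitable set of frequencies of arbitrarily small measure is withheld. A randomised algorithm decides between the two cases in polynomial time.
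\end{abstract}

{\small\textbf{\textit{Keywords---}} Causal inference; SVAR processes; spectral density; latent processes; identifiability}

\section{Introduction}
When two time series move together, does one drive the other, or are both driven by something that was not measured? How many hidden drivers are there, and what do they act on? Causal inference separates such questions into two problems. Structure identification asks whether the causal graph can be recovered from the observed distribution. Effect identification asks the same of the strength of an effect when the graph is given.

For linear Gaussian models with independent observations, both problems concern the algebra of a covariance matrix. Trek separation describes the ranks of its submatrices \cite{STD}. The half-trek criterion and its latent factor versions give sufficient conditions for an effect to be a rational function of it \cite{FDD,BDSW,HSRDG}. Much more can be identified when the noise is non-Gaussian \cite{Hoyer,TDE}. In models with explicit latent variables, independent component analysis then recovers the columns of the mixing matrix, and the resulting equivalence of graphs was recently characterised in \cite{DASZ}.

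For time series, Reiter, Wahl, Gerhardus and Runge \cite{PartI,PartII} proposed to work with the finite process graph and to ignore the lag structure. The spectrum then takes the place of the covariance matrix. For acyclic process graphs they showed that the spectrum of a fully observed process generically determines the Markov equivalence class, and that the latent factor half-trek criterion remains sufficient for identifying a link. An extension to incomplete observations is given in \cite{Reiter}. Time structure is known to give more when the lags are specified \cite{Geiger,HRG}. The literature on dynamic networks obtains identification from minimum phase assumptions, from the placement of excitations, or from particular noise correlations \cite{HYG,WVD,VS}. We are not aware of a published result that recovers the latent part of a general cyclic process graph from a Gaussian spectrum without restrictions on the lags, or that characterises the identifiable effects when the latent processes are arbitrary.

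The identification formulas of \cite{PartII} hold at each frequency separately. They do not use that a link function $h$ involves only non-negative lags, whereas its conjugate $h^*$ involves only non-positive lags. This asymmetry is the source of our results. For a generic process it allows us to differentiate the spectrum with respect to the link functions while keeping their conjugates fixed, and to do so without knowing the model. In Section~\ref{sec:prelim} we fix the model, which is that of SVAR processes with absolutely summable coefficients. In Section~\ref{sec:generic} we define what generic means. Our results are then as follows.

\textsc{Causal structure identification}. In Section~\ref{sec:structure} the latent processes are exogenous, as in \cite{PartII}. We call a graph \emph{wide} if, for any two observed processes, their latent parents can be matched to distinct children other than these two processes and their parents. The following is an informal version of Theorem~\ref{thm:structure}.

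\begin{theorem}[Recovery of the process graph]
A wide process graph, with or without cycles, is determined among all wide graphs by a generic spectrum. If it has no twins (Definition~\ref{def:wide}), then it is the unique graph with exogenous latent processes and the fewest links that can produce this spectrum. In that case all link functions are determined as well, up to rescaling the latent processes.
\end{theorem}

\textsc{Causal effect identification}. Section~\ref{sec:effects} begins with a complete graphical criterion for the observed links of a wide graph (Theorem~\ref{thm:links}). We then drop all assumptions on the graph, so that latent processes may have parents and may lie on cycles. The following is an informal version of Theorem~\ref{thm:dichotomy}.

\begin{theorem}[Dichotomy for causal effects]
Every process graph $G$ has a space $\B_G$ of vector fields with the following property. A causal effect is generically determined up to finitely many values by every band of frequencies if and only if it is constant along $\B_G$. This condition can be tested in randomised polynomial time.
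\end{theorem}

As a consequence we obtain a testable condition under which a Gaussian spectrum determines the columns of the mixing matrix, just as non-Gaussian noise does (Corollary~\ref{cor:ica}).

Several of our tools have precedents. Comparing two models through the matrix that transforms one noise vector into the other is standard in the non-Gaussian setting \cite{TDE}. Freezing the conjugate variables, and iterating this step, is the idea behind Segre varieties and Segre sets in CR geometry \cite{BER}. Fields generated by the coefficients of relations among observables are used for the identifiability of differential equations \cite{OPPS}. Our genericity condition is a nonlinear relative of the absence of pseudocontinuation \cite{DSS}.

\section{Preliminaries}\label{sec:prelim}
Let $\W$ be the Banach algebra of functions $f(z)=\sum_{k\in\mathbb Z}c_kz^k$ on the unit circle $S^1$, with real coefficients and norm $\sum_k|c_k|<\infty$. We write $f^*(z)=f(1/z)=\overline{f(z)}$, and $\dagger$ denotes the conjugate transpose of a matrix. The \emph{causal} functions, which have $c_k=0$ for $k<0$, form the subalgebra $\W_+$. They extend to the closed unit disc. By the theorems of Wiener and L\'evy \cite{Katz}, a causal function without zeros in the closed disc is invertible in $\W_+$, and every strictly positive $d\in\W$ can be written as $d=ww^*$ with $w$ invertible in $\W_+$. Lebesgue measure on $S^1$ is normalised to have mass one.

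A \emph{process graph} $G=(V,D)$ is a finite directed graph without self-loops. Its vertices are divided into observed and latent processes, $V=O\cup L$, and we put $n=|O|$. A \emph{parameter} $\theta=(H,d)$ consists of a link function $h_{u,v}\in\W_+$ for each link $u\to v$ and a strictly positive internal spectrum $d_v\in\W$ for each $v\in V$. Here $H=(h_{u,v})$, with zeros at the non-links. We require that
\begin{equation}\label{eq:stable}
\det(I-H(z))\ne0\ \text{ for }|z|\le1,\qquad \sum_{u\in O}|h_{u,v}(0)|<1\ \text{ for }v\in O.
\end{equation}
The second condition restricts only the contemporaneous effects between observed processes, and it follows from the bound on the SVAR coefficients in \cite{PartII}. The parameters form an open subset $\Theta_G$ of a real Banach space.

Write $d_v=w_vw_v^*$ as above, and put
\begin{equation}\label{eq:Q}
Q=\diag(w)^{-1}(I-H^\top)=\sum_{k\ge0}Q^{(k)}z^k.
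\end{equation}
The process described by $\theta$ is the stationary solution of $\sum_kQ^{(k)}\mathbb X(t-k)=\eta(t)$, where $\eta$ is standard Gaussian white noise. It is an SVAR process of finite order when $Q$ is a polynomial. Truncating $Q$ shows that such parameters are dense in $\Theta_G$.

The \emph{mixing matrix} is $M=[(I-H^\top)^{-1}]_{O,V}$. Its column $m_k$ describes how the internal dynamics of $k$ reach the observed processes. The observed distribution is equivalent to the \emph{spectrum}
\begin{equation}\label{eq:spectrum}
\sd=\sd(\theta)=\sum_{k\in V}d_k\,m_km_k^\dagger=[(Q^\dagger Q)^{-1}]_{O,O}.
\end{equation}
A \emph{band} is any measurable set $J\subset S^1$ of positive measure. Objects that belong to a competing model carry a tilde.

\section{An algebraic notion of genericity}\label{sec:generic}
A non-zero causal function is non-zero almost everywhere \cite{Koosis}. Hence the quotients of causal functions form a field $\F$ of measurable functions modulo null sets, and so do their conjugates, which form the field $\F^*$. These two fields replace the single field $\R(z)$ of \cite{PartII}.

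\begin{definition}[Free parameter]
A parameter $(H,d)$ is \emph{free} if every non-zero polynomial with coefficients in $\F^*$, evaluated at the $|D|+|V|$ functions $h_{u,v}$ and $d_v$, is non-zero almost everywhere.
\end{definition}

Almost every parameter is free, in the sense in which this phrase is used in infinite dimensions \cite{HSY}. The proof of the following statement is in Appendix~\ref{app:free}.

\begin{proposition}\label{prop:free}
There is a finite-dimensional space $P$ of perturbations such that, for every $\theta_0\in\Theta_G$, Lebesgue almost every parameter in $(\theta_0+P)\cap\Theta_G$ is free. In particular, the free parameters are dense.
\end{proposition}

Processes of finite order are not free. We return to them in Remark~\ref{rem:finite}.

\begin{lemma}\label{lem:free}
Let $\theta$ be free. Then the functions $h_{u,v}$, $h_{u,v}^*$ and $d_v$ are algebraically independent over $\R$. Moreover, elements of $\R(H,H^*,d)$ that are linearly independent over $\R(H^*)$ remain linearly independent over $\F^*$, even after restriction to a band.
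\end{lemma}
\begin{proof}
The $h_{u,v}$ are algebraically independent over $\R$. Hence so are their conjugates, which lie in $\F^*$, and the first claim follows from freeness. For the second, clear denominators and compare the coefficients of the monomials in $(H,d)$.
\end{proof}

To compare two models on a band $J$ we need one field that contains both. Let $\M$ be the quotient of the ring of complex measurable functions on $J$, taken modulo null sets, by any maximal ideal. Every subfield of this ring embeds in $\M$. This applies to $\F$, to $\F^*$, and to $\F^*(H,d)$ for each free parameter. We denote by $\Der$ the $\M$-vector space of derivations $\partial:\M\to\M$ that vanish on $\F^*$.

We use three standard facts about fields of characteristic zero \cite[Chapter VIII]{Lang}. A derivation extends to any larger field. Its values on elements that are algebraically independent over the ground field can be prescribed arbitrarily. An element is killed by all derivations over a subfield if and only if it is algebraic over that subfield.

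\section{Spectral identification of the process graph}\label{sec:structure}
In this section all graphs, including competing ones, satisfy the following.

\begin{assumption}[Exogenous latent processes]\label{ass:exo}
Every latent process has no parents and at least two children.
\end{assumption}

An exogenous latent process with one child can be absorbed into the internal dynamics of that child, so the second requirement is a normalisation. For $k\in V$ and $v\in O$ we put
\begin{gather*}
\fa(k)=\{k\}\cup\pa(k),\\
\up(k)=\{u\in O:\fa(k)\subset\fa(u)\},\qquad
\dn(v)=\{i\in V:\fa(i)\subset\fa(v)\}.
\end{gather*}
For latent $k$, the set $\up(k)$ consists of the children of $k$. Note that $\dn(v)\subset\fa(v)$, and that $a\in\up(k)$ implies $\up(a)\subset\up(k)$.

\begin{definition}[Wide graphs and twins]\label{def:wide}
The graph $G$ is \emph{wide} if, for all $u,v\in O$, one can assign to each latent member of $\fa(u)\cup\fa(v)$ one of its children outside $\fa(u)\cup\fa(v)$, such that the assigned children are distinct. Two distinct processes $i,k\in V$ are \emph{twins} if $\up(i)=\up(k)$.
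\end{definition}

Wideness is tested by one bipartite matching for each pair $u,v$. Two latent processes are twins if they have the same children. Two observed processes are twins if each is a parent of the other and their remaining parents agree.

\begin{example}
Every graph without latent processes is wide, and it has no twins if it is acyclic. Next, suppose that each observed process has at most $q$ observed parents, that each latent process has at least $2q+4$ children, and that two latent processes share at most one child. Then each latent member of $\fa(u)\cup\fa(v)$ has at least two children outside this set, and each outside process is a child of at most two of these members. So the graph is wide by Hall's theorem. For fixed $q$, a greedy choice of the sets of children gives such graphs with a number of latent processes of order $n^2$.
\end{example}

\begin{example}\label{ex:cycle}
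Let $n\ge5$ observed processes form a directed cycle, and let each of $\ell\le n-4$ latent processes act on all of them. This graph is wide, and no observed process has a twin.
\end{example}

\begin{theorem}[Spectral recovery of the process graph]\label{thm:structure}
Let $G$ be wide and let $\theta\in\Theta_G$ be free. Let $\tilde G$ be a graph with the same observed processes, and suppose that $\tilde\theta\in\Theta_{\tilde G}$ has the same spectrum as $\theta$ on some band.
\begin{enumerate}
\item We have $|\tilde D|\ge|D|$.
\item If $\tilde G$ is wide and $\tilde\theta$ is free, then $\tilde G=G$ up to the names of the latent processes.
\item Suppose that $G$ has no twins, and that $|\tilde D|=|D|$ or $\tilde\theta$ is free. Then $\tilde G=G$ up to the names of the latent processes, and $\tilde h_{u,v}=h_{u,v}$ and $\tilde d_v=d_v$ for $u,v\in O$. For each $l\in L$ there is a $c_l\in\F$ such that $\tilde h_{l,v}=c_lh_{l,v}$ for all $v$, and $d_l=c_lc_l^*\tilde d_l$.
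\end{enumerate}
\end{theorem}

The proof takes up the rest of this section. We work in the field $\M$ of the given band, where $\tilde\sd=\sd$, and all spans are over $\M$.

\subsection{Differentiating the spectrum}
Put $A=I-[H]_{O,O}^\top$ and $T=A^{-1}$. Then $m_k=Tg_k$, where $g_v=e_v$ for $v\in O$ and $g_l=(h_{l,v})_{v\in O}$ for $l\in L$. Let $C_v=\{v\}$, and let $C_l$ be the set of children of $l$. Thus $g_k$ is supported on $C_k$, and $C_k\subset\up(k)$. With $\Gamma=(d_kg_k)_{k\in V}$, equation \eqref{eq:spectrum} reads
\begin{equation}\label{eq:AS}
A\sd=\Gamma M^\dagger.
\end{equation}
The entries of $M^\dagger$ lie in $\F^*$. Hence every $\partial\in\Der$ satisfies
\begin{equation}\label{eq:dS}
A\,\partial\sd=\partial\Gamma\,M^\dagger-\partial A\,\sd=(\partial\Gamma-\partial A\,T\,\Gamma)M^\dagger.
\end{equation}
The same identities hold for the competitor.

The \emph{coordinates} of a parameter are the entries $A_{v,u}$ for links $u\to v$ between observed processes and the entries $\Gamma_{v,k}$ for $v\in C_k$. There are $n+|D|$ of them. We call a parameter \emph{flexible} if the derivatives of its coordinates can be prescribed arbitrarily by choosing $\partial\in\Der$. A free parameter is flexible, since its coordinates are algebraically independent over $\F^*$. All coordinates of a flexible parameter are non-zero.

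For $u\in O$ let $s_u$ be row $u$ of $\sd$, and for $l\in L$ let $s_l=m_l^\dagger$. Define
\[
Z_v=\spn(s_k:k\in\fa(v)),\qquad Y_v=\spn(m_k:k\in\dn(v)).
\]

\begin{lemma}\label{lem:wide}
Let $G$ be wide and $\theta$ free. For $u,v\in O$, the vectors $m_k$ with $k\in\fa(u)\cup\fa(v)$ are linearly independent, and so are the corresponding $s_k$. Consequently, for non-empty $X\subset O$, the space $\bigcap_{v\in X}Z_v$ has the basis $(s_k:k\in\bigcap_{v\in X}\fa(v))$, and $\bigcap_{v\in X}Y_v$ has the basis $(m_k:X\subset\up(k))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:free} it suffices to check independence at one numerical value of $(H,H^*,d)$. Set the links of the matching and all $d_k$ to one, and all other links to zero. Both families then consist of distinct unit vectors. For the consequence, a vector in the intersection has an expansion over $\fa(v)$, respectively $\dn(v)$, for each $v\in X$. Any two of these expansions agree by the first claim.
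\end{proof}

Put $U=\tilde AT$. The entry $U_{v,v}$ equals $\det A'/\det A$, where $A'$ is $A$ with row $v$ replaced by that of $\tilde A$. By \eqref{eq:stable}, $A'(0)$ is strictly diagonally dominant. Hence $U_{v,v}\neq0$, and in the same way $(U^{-1})_{v,v}\ne0$.

\begin{lemma}\label{lem:first}
We have $|\tilde D|\ge|D|$, and equality implies that $\tilde\theta$ is flexible. If $\tilde\theta$ is flexible, then $\tilde Z_v=Z_v$ for all $v$, and $U_{v,a}\ne0$ implies $v\in\up(a)$.
\end{lemma}
\begin{proof}
Row $v$ of \eqref{eq:AS} shows that $s_v$ can be replaced by $m_v^\dagger$ among the generators of $Z_v$. So by \eqref{eq:dS} and flexibility, the matrices $A\,\partial\sd$ with $\partial\in\Der$ are exactly the matrices whose row $v$ lies in $Z_v$ for each $v$. Similarly, row $v$ of $\tilde A\,\partial\sd=UA\,\partial\sd$ lies in $\tilde Z_v$. Choosing $\partial$ so that only row $a$ of $A\,\partial\sd$ is non-zero gives
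\begin{equation}\label{eq:incl}
U_{v,a}\ne0\ \Longrightarrow\ Z_a\subset\tilde Z_v.
\end{equation}
In particular $Z_v\subset\tilde Z_v$, and therefore
\[
n+|D|=\sum_v\dim Z_v\le\sum_v\dim\tilde Z_v\le n+|\tilde D|.
\]
The matrices $\partial\sd$ form a space of dimension $n+|D|$, and they depend linearly on the derivatives of the $n+|\tilde D|$ coordinates of $\tilde\theta$. If $|\tilde D|=|D|$, then these derivatives must take all values.

If $\tilde\theta$ is flexible, then the same space has dimension $\sum_v\dim\tilde Z_v$, so that $Z_v=\tilde Z_v$. By Lemma~\ref{lem:wide}, the inclusion \eqref{eq:incl} now gives $\fa(a)\subset\fa(v)$.
\end{proof}

\subsection{Recovering the mixing matrix}
We now differentiate again, keeping fixed what has already been identified.

\begin{lemma}\label{lem:second}
Let $\tilde\theta$ be flexible. Then
\begin{equation}\label{eq:Y}
Y_v=\spn(\tilde m_j:\tilde C_j\cap\dn(v)\ne\emptyset)\qquad\text{for }v\in O.
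\end{equation}
Moreover, there are $c_{k,j}\in\F$, which vanish unless $\tilde C_j\subset\up(k)$, such that
\begin{equation}\label{eq:c}
\tilde m_j=\sum_kc_{k,j}m_k,\qquad d_km_k=\sum_jc_{k,j}^*\,\tilde d_j\tilde m_j.
\end{equation}
If $c_{i,j}$ and $c_{k,j}$ are both non-zero and $i\ne k$, then $i$ and $k$ are twins.
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the algebra of $O\times O$ matrices whose $(v,a)$ entry vanishes unless $v\in\up(a)$. It contains $U$ by Lemma~\ref{lem:first}, and hence also $U^{-1}$ and $\partial U$. The identity
\[
\partial\tilde A\,\tilde T=\partial U\,U^{-1}+U(\partial A\,T)U^{-1}
\]
shows that $\partial A\,T\in\mathfrak g$ if and only if $\partial\tilde A\,\tilde T\in\mathfrak g$. From \eqref{eq:dS} we have
\begin{equation}\label{eq:both}
U(\partial\Gamma-\partial A\,T\,\Gamma)M^\dagger=(\partial\tilde\Gamma-\partial\tilde A\,\tilde T\,\tilde\Gamma)\tilde M^\dagger.
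\end{equation}
Row $v$ of $\Gamma$ and of $\partial\Gamma$ is supported on $\dn(v)$, and left multiplication by $\mathfrak g$ preserves this property.

Given $v\in\tilde C_j$, choose $\partial$ with $\partial\tilde A=0$ and $\partial\tilde\Gamma=e_ve_j^\top$. Row $v$ of \eqref{eq:both} then expresses $\tilde m_j^\dagger$ through the $m_k^\dagger$ with $k\in\dn(v)$. All these vectors have entries in $\F^*$, so the coefficients can be taken in $\F^*$. Conjugating gives $\tilde m_j\in Y_v$. Since $Y_a\subset Y_v$ for observed $a\in\dn(v)$, this proves the inclusion $\supset$ in \eqref{eq:Y}.

Given $k\in\dn(v)$, put $a=k$ if $k$ is observed and $a=v$ otherwise. Choose $\partial$ with $\partial A=0$ and $\partial\Gamma=e_ae_k^\top$, and multiply \eqref{eq:both} by $U^{-1}$. Row $a$ expresses $m_k^\dagger$ through those $\tilde m_j^\dagger$ for which $\tilde C_j$ meets $\dn(a)\subset\dn(v)$. Conjugating proves the other inclusion.

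We have seen that $\tilde m_j\in\bigcap_{v\in\tilde C_j}Y_v$. Lemma~\ref{lem:wide} therefore gives the first equation of \eqref{eq:c}, with a matrix $c$ of the stated support. From \eqref{eq:AS} for both models we obtain $\Gamma M^\dagger=U^{-1}\tilde\Gamma c^\dagger M^\dagger$. Row $v$ of $U^{-1}\tilde\Gamma c^\dagger$ is supported on $\dn(v)$, and the corresponding rows of $M^\dagger$ are independent. Hence $\Gamma=U^{-1}\tilde\Gamma c^\dagger$. Multiplying by $T$ gives the second equation of \eqref{eq:c}.

Finally, fix $j$. Choose $\partial$ with $\partial\tilde A=0$ that maps column $j$ of $\tilde\Gamma$ to itself and kills the other columns. Then $\partial$ fixes $\tilde d_j\tilde m_j$ and kills $\tilde d_i\tilde m_i$ for $i\ne j$. By \eqref{eq:Y} it maps each $Y_v$ into itself, and hence also each
\[
P_k=\bigcap_{v\in\up(k)}Y_v=\spn(m_i:\up(k)\subset\up(i)).
\]
Since $d_km_k\in P_k$, applying $\partial$ to the second equation of \eqref{eq:c} gives $c_{k,j}^*\tilde m_j\in P_k$. Suppose that $c_{k,j}\neq0$. Then $\tilde m_j$ has an expansion in the basis of $P_k$. For $v\in\tilde C_j$, both this expansion and the one in \eqref{eq:c} use only indices in $\dn(v)$, so they agree. Thus $c_{i,j}\ne0$ implies $\up(k)\subset\up(i)$. Exchanging $i$ and $k$ gives equality.
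\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Part 1 is contained in Lemma~\ref{lem:first}.

For part 2 we have $Z_v=\tilde Z_v$, and Lemma~\ref{lem:wide} applies to both models. An observed process $u$ belongs to $\fa(v)$ if and only if $s_u\in Z_v$, and $s_u$ is the same vector in both models. So the links between observed processes agree. The dimension of $\bigcap_{v\in X}Z_v$ then gives, for each non-empty $X\subset O$, the number of latent processes whose children include $X$. By inclusion--exclusion this gives the number of latent processes whose set of children is exactly $X$.

For part 3, $\tilde\theta$ is flexible. By Lemma~\ref{lem:second}, each column $j$ of $c$ has exactly one non-zero entry, say in row $\kappa(j)$. Let $a\in O$ and $k=\kappa(a)$. The vector $U^{-1}e_a=A\tilde m_a$ is a multiple of $g_k$. It is supported on $\up(a)$ and is non-zero at $a$, so $a\in C_k\subset\up(a)$. If $k$ were latent, this would give $\up(k)=\up(a)$, which is excluded. So $k=a$, and $U$ is diagonal. Since $A$ and $\tilde A=UA$ have unit diagonals, $\tilde A=A$. As all coordinates are non-zero, the links between observed processes agree.

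For latent $j$, the vector $\tilde g_j$ is now a multiple of $g_{\kappa(j)}$. Hence $\kappa(j)$ is latent and has the same children as $j$. The map $\kappa$ is injective: two proportional latent columns of $\tilde\Gamma$ would give a vanishing $2\times2$ minor in four coordinates, and differentiating it would contradict flexibility. It is surjective by the second equation of \eqref{eq:c}. The remaining claims follow from \eqref{eq:c}.
\end{proof}

\begin{remark}[Finite order]\label{rem:finite}
Let $G$ be wide and without twins, and let $\mathcal K$ be a compact set of parameters on a different graph with at most $|D|$ links. The parameters in $\Theta_G$ whose spectrum is not produced by $\mathcal K$ form an open set. This set is dense by Theorem~\ref{thm:structure} and Proposition~\ref{prop:free}. It therefore contains a dense set of SVAR processes of finite order.
\end{remark}

\section{Identifiability of causal effects}\label{sec:effects}
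We now take the graph as given. The true parameter is free, while competing parameters are arbitrary elements of $\Theta_G$.

\subsection{Link functions of wide graphs}
In a wide graph, twins are the only obstruction to identification.

\begin{theorem}[Twin criterion]\label{thm:links}
Let $G$ be a wide graph that satisfies Assumption~\ref{ass:exo}, let $\theta$ be free, and let $u\to v$ be a link between observed processes. Call $a\in O\setminus\{v\}$ an obstruction if $\fa(a)$ contains $u$ or $v$, and $a$ is a twin of $v$ or of a latent parent of $v$.

If there is no obstruction, then every $\tilde\theta\in\Theta_G$ with the same spectrum on some band has $\tilde h_{u,v}=h_{u,v}$. Otherwise $\tilde h_{u,v}$ takes a continuum of values among the parameters with the same spectrum on all of $S^1$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:first} and~\ref{lem:second} apply with $\tilde G=G$. For $a\in O$, equation \eqref{eq:Y} says that the $\tilde m_j$ with $j\in\dn(a)$ span $Y_a$. Hence $[c]_{\dn(a),\dn(a)}$ is invertible. This matrix is block triangular, because $c_{k,j}\ne0$ implies $\up(j)\subset\up(k)$. Its diagonal blocks belong to the classes of twins and are invertible. So column $a$ of $c$ has a non-zero entry in the class of $a$, and by Lemma~\ref{lem:second} it has none outside that class.

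Now $U^{-1}e_a=\sum_kc_{k,a}g_k$. For $a\ne v$, the entry $(U^{-1})_{v,a}$ therefore vanishes unless $a$ is a twin of $v$ or of a latent parent of $v$. If there is no obstruction, then the entries $(v,v)$ and $(v,u)$ of $A=U^{-1}\tilde A$ read $1=(U^{-1})_{v,v}$ and $h_{u,v}=(U^{-1})_{v,v}\tilde h_{u,v}$. This proves the first claim.

Conversely, let $a$ be an obstruction, with twin $k$. Let $R_t$ be the rotation through the angle $t$ in the coordinates $a$ and $k$, and recall $Q$ from \eqref{eq:Q}. If $k=v$, put $Q_t=R_tQ$. This matrix has the zero pattern of $Q$, because $\fa(a)=\fa(v)$.

If $k$ is latent, then $k\in\fa(a)$. Let $N_t$ be the identity matrix with row $k$ replaced by $w_k$ times row $k$ of $R_tQ$, and put $Q_t=R_tQN_t^{-1}$. Row $k$ of $Q_t$ equals that of $Q$. Among the other rows, multiplication by $N_t^{-1}$ changes only those in $\up(k)=\up(a)$, and only in the columns $\fa(a)$. So the zero pattern is again preserved.

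In both cases $Q_t$ is causal and close to $Q$ for small $t$, so it comes from a parameter in $\Theta_G$. By \eqref{eq:spectrum} the observed spectrum is unchanged. The derivative of row $v$ of $Q_t$ at $t=0$ is a non-zero multiple of row $a$ of $Q$. Hence the derivative of the link function $-(Q_t)_{v,u}/(Q_t)_{v,v}$ is a non-zero multiple of $A_{a,u}+h_{u,v}A_{a,v}$. This is non-zero by freeness, because $\fa(a)$ contains $u$ or $v$.
\end{proof}

\begin{example}
In Example~\ref{ex:cycle} every link of the cycle is identifiable. For $\ell=n-4$ and $n\ge16$, none of them is a function of the value of $\sd$ at the same frequency, so none is rationally identifiable in the sense of \cite{PartII}. Indeed, at a generic frequency $A\sd A^\dagger$ is a diagonal matrix plus a matrix of rank $n-4$. A Hermitian matrix orthogonal to all variations of such a sum has zero diagonal and the form $N\psi N^\dagger$, where $N$ is a generic $n\times4$ matrix. For $n\ge16$ this forces $\psi=0$. These sums therefore fill a neighbourhood, and any small change of $A$ can be compensated at that frequency.
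\end{example}

\subsection{Arbitrary process graphs}
From now on $G$ is any process graph, and Assumption~\ref{ass:exo} is dropped. Let $x=(x_e)_{e\in D}$, $x'=(x'_e)_{e\in D}$ and $\omega=(\omega_k)_{k\in V}$ be indeterminates, which stand for $H$, $H^*$ and $d$. Put
\[
K=\R(x),\quad K'=\R(x'),\quad E=\R(x,x',\omega),\quad \Sigma=M(x)\,\diag(\omega)\,M(x')^\top,
\]
and write $f\mapsto f'$ for the obvious isomorphism $K\to K'$. An \emph{effect} is any $f\in K$. This includes link functions, total effects and path-specific effects. Its value at a parameter is $f(H)\in\F$, and we consider only parameters at which its denominator is a non-zero element of $\F$.

A \emph{vector field} is a derivation $X=\sum_ea_e\,\partial/\partial x_e$ with $a_e\in K$. Its mirror image is $X'=\sum_ea_e'\,\partial/\partial x'_e$. For a $K$-vector space $\B$ of vector fields, let $\mathcal T(\B)$ be the $E$-span of the matrices $X\Sigma$ with $X\in\B$ and $\partial\Sigma/\partial\omega_k$ with $k\in V$.

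\begin{definition}[Balanced space]
The space $\B$ is \emph{balanced} if $X'\Sigma\in\mathcal T(\B)$ for all $X\in\B$. A sum of balanced spaces is balanced. We denote the largest one by $\B_G$.
\end{definition}

In words, every change of $H^*$ along a balanced space can be undone by a change of $H$ along the same space, together with a change of the internal spectra.

\begin{theorem}[Spectral dichotomy]\label{thm:dichotomy}
Let $G$ be a process graph, let $f$ be an effect, and let $\theta\in\Theta_G$ be free.
\begin{enumerate}
\item Suppose that $Xf=0$ for all $X\in\B_G$. Then, for every band $J$, the effect takes finitely many values on the parameters whose spectrum equals $\sd(\theta)$ on $J$. The number of values is bounded in terms of $G$ and $f$.
\item Otherwise, for every $\varepsilon>0$ there is a band $J$ of measure greater than $1-\varepsilon$ for which the effect takes infinitely many values on these parameters.
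\item Given $G$ and an arithmetic circuit over $\mathbb Q$ for $f$, one can decide which case holds in randomised polynomial time.
\end{enumerate}
\end{theorem}

Parts 2 and 3 are proved in Appendices~\ref{app:rivals} and~\ref{app:algo}. For part 1 we describe the field of functions that can be read off from the spectrum.

\begin{definition}[Closed field]
A field $k$ with $\R\subset k\subset K$ is \emph{closed} if the following holds. Whenever $p_0,\dots,p_m\in k[\Sigma]$ and $c_1,\dots,c_m\in K$ satisfy
\begin{equation}\label{eq:closed}
p_0=\sum_{i=1}^mc_i'\,p_i,\qquad p_1,\dots,p_m\text{ linearly independent over }K',
\end{equation}
all $c_i$ lie in $k$. We denote by $K_G$ the intersection of all closed fields, which is closed.
\end{definition}

\begin{lemma}\label{lem:der}
The space $\B_G$ consists of the vector fields that vanish on $K_G$. Hence $f$ is killed by $\B_G$ if and only if it is algebraic over $K_G$.
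\end{lemma}
\begin{proof}
Let $k$ be the field of functions killed by $\B_G$, and let $X\in\B_G$. There is an $E$-linear combination $Y$ of elements of $\B_G$ and of the $\partial/\partial\omega_i$ with $Y\Sigma=X'\Sigma$. The derivation $X'-Y$ kills $k[\Sigma]$ and agrees with $X'$ on $K'$. Applying it to \eqref{eq:closed} gives $\sum_i(Xc_i)'p_i=0$, so $Xc_i=0$. Thus $k$ is closed, and $\B_G$ kills $K_G$.

Conversely, let $\B$ be the space of all vector fields that kill $K_G$, and let $X\in\B$. Choose a basis $(p_i)$ of the $K'$-span of $K_G[\Sigma]$ inside $K_G[\Sigma]$, and define $\partial(\sum c_i'p_i)=\sum(Xc_i)'p_i$. Since $K_G$ is closed, the elements of $K_G[\Sigma]$ have their coefficients in $(K_G)'$. It follows that $\partial(c'p)=(Xc)'p$ for all $c\in K$ and $p\in K_G[\Sigma]$. So $\partial$ is a derivation, and we extend it to $E$.

The derivation $Y=X'-\partial$ kills $K'$ and $K_G$, and $Y\Sigma=X'\Sigma$. Killing $K_G$ amounts to linear equations over $K$ for the values $Yx_e$. Hence $Y$ is an $E$-linear combination of elements of $\B$ and of the $\partial/\partial\omega_i$. So $\B$ is balanced.
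\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 1]
Let $\tilde\theta$ have the same spectrum on $J$. Since $\tilde\theta$ may be degenerate, we approach it along the line $H_t=\tilde H+t(H-\tilde H)$. The map $c\mapsto c(H_t)$ embeds $K$ in $\F(t)$, because a non-zero polynomial does not vanish at $H_1=H$. Let $\nu(c)\in\F\cup\{\infty\}$ be the value of $c(H_t)$ at $t=0$. We claim that the field
\[
k=\{c\in K:\nu(c)=c(H)\}
\]
is closed.

Take a relation \eqref{eq:closed} with $p_i\in k[\Sigma]$, and put $c_0=-1$. Choose $j$ so that $c_j(H_t)$ has the lowest order at $t=0$, and put $b_i=c_i/c_j$. Then $\sum_{i\ge0}b_i'p_i=0$, all $\nu(b_i)$ are finite, and $b_j=1$. For almost every $z\in J$, substitute $(H_t(z),\overline{H_t(z)},\tilde d(z))$ into this relation and let $t\to0$ through real values. The matrix $\Sigma$ tends to $\tilde\sd(z)=\sd(z)$, and the coefficients of the $p_i$ tend to their values at $H(z)$. Writing $p_i(\theta)=p_i(H,H^*,d)$, we obtain the first of the two relations
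\[
\sum_{i\ge0}\nu(b_i)^*\,p_i(\theta)=0,\qquad\sum_{i\ge0}b_i(H)^*\,p_i(\theta)=0\qquad\text{on }J.
\]
The second follows by evaluating at $\theta$. By Lemma~\ref{lem:free}, the functions $p_1(\theta),\dots,p_m(\theta)$ are independent over $\F^*$ on $J$. So the two relations are proportional, and they are equal because $b_j=1$. Hence all $b_i$ lie in $k$, and so do the $c_i=-b_i/b_0$. This proves the claim, and it follows that $K_G\subset k$.

By Lemma~\ref{lem:der}, $f$ has a monic minimal polynomial over $K_G$. Evaluate its coefficients at $H$. The resulting polynomial over $\F$ does not depend on $\tilde\theta$, and it has the root $\nu(f)=f(\tilde H)$. So the number of values is at most the degree of $f$ over $K_G$.
\end{proof}

\begin{remark}\label{rem:rational}
The proof shows that effects in $K_G$ are determined uniquely. This includes every effect that is a rational function of $\Sigma$. Indeed, exchanging $x$ and $x'$ transposes $\Sigma$, so such an effect satisfies $p_0=f'p_1$ with $p_0,p_1\in\R[\Sigma]$ and $p_1\ne0$.
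\end{remark}

\subsection{Independent components}
Theorem~\ref{thm:dichotomy} also yields structure identification when the latent processes are not exogenous. The second condition below is familiar from tensor decomposition \cite{DL}.

\begin{corollary}\label{cor:ica}
Let $G$ be a graph for which no column $m_k$ of $M(x)$ is zero. Suppose that
\begin{enumerate}
\item $\B_G$ kills the ratio of any two non-zero entries in the same column of $M(x)$, and
\item the tensors $(m_i\wedge m_k)\otimes(m_i'\wedge m_k')$ with $i<k$ are linearly independent over $E$.
\end{enumerate}
Let $\theta\in\Theta_G$ be free, and let $\tilde\theta$ be a free parameter on any process graph with the same spectrum on some band. Then the non-zero columns of $\tilde M$ span the same set of lines as the columns of $M$.
\end{corollary}
\begin{proof}
The field $\{c\in K:c(H)\in\R(\tilde H)\}$ is closed. To see this, evaluate a relation \eqref{eq:closed} at $\theta$. On the band, the $p_i(\theta)$ agree with elements of $\R(\tilde H,\tilde H^*,\tilde d)$. By Lemma~\ref{lem:free} for $\tilde\theta$ they are dependent over $\R(\tilde H^*)$, and by Lemma~\ref{lem:free} for $\theta$ their relation is unique up to a factor. So $c_i(H)\in\R(\tilde H)$.

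By Lemma~\ref{lem:der}, the columns of $M$ can therefore be rescaled to have entries that are algebraic over $\R(\tilde H)$. In $\M$, the span $\Lambda$ of the matrices $m_km_k^\dagger$ is thus defined over an algebraic extension of $\R(\tilde H,\tilde H^*)$. The $\tilde d_j$ are algebraically independent over this extension. Since $\sum_j\tilde d_j\tilde m_j\tilde m_j^\dagger=\sd\in\Lambda$, each $\tilde m_j\tilde m_j^\dagger$ lies in $\Lambda$.

If $\sum_ka_km_km_k^\dagger$ has rank at most one, then its second exterior power
\[
\sum_{i<k}a_ia_k(m_i\wedge m_k)(m_i\wedge m_k)^\dagger
\]
vanishes, so at most one $a_k$ is non-zero. Hence each $\tilde m_j$ is a multiple of some $m_k$, and the matrices $m_km_k^\dagger$ are linearly independent. Every $k$ occurs because $d_k\ne0$.
\end{proof}

Both conditions can be tested in randomised polynomial time, and the first is necessary by part 2 of Theorem~\ref{thm:dichotomy}. The conclusion is the information that non-Gaussian noise provides for independent observations, and from which \cite{Hoyer,DASZ} proceed to the graph.

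\section{Discussion}
The one-sidedness of the link functions carries much information that is invisible at a single frequency. For wide graphs it determines the whole process graph, including its latent part, and the only remaining ambiguity in the observed links comes from twins. For arbitrary graphs it reduces an identification problem with infinitely many unknown coefficients to linear algebra of polynomial size.

The results have three limitations. First, they concern generic processes of infinite order, and they do not assert identifiability for almost all processes of a fixed finite order. Second, Theorem~\ref{thm:dichotomy} is weaker than Theorem~\ref{thm:links} at both ends. Its first part gives finitely many values, and a single value is guaranteed only for effects in $K_G$. Its second part withholds a small set of frequencies, so it does not exclude identification by a method that needs the entire circle, such as spectral factorisation. Third, we have not addressed estimation. Recovery from a narrow band involves analytic continuation and should be expected to be unstable. It would be useful to know which of the identified effects can be estimated at a polynomial rate from the full spectrum.

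\appendix
\section{Almost every parameter is free}\label{app:free}
\begin{proof}[Proof of Proposition~\ref{prop:free}]
Let $N=|D|+|V|$. Choose distinct real numbers $\alpha_{ij}>1$ for $0\le i\le N$ and $1\le j\le N$, and put $e_{ij}(z)=\exp(1/(z-\alpha_{ij}))\in\W_+$.

No non-zero polynomial in the $e_{ij}$ over $\F^*$ vanishes on a band. Suppose that one does. After clearing denominators, it defines a function that is holomorphic on $\{|z|>1\}$ away from the $\alpha_{ij}$ and continuous up to $S^1$. By the Luzin--Privalov uniqueness theorem \cite{Koosis}, this function is identically zero. Take such an identity that involves as few of the $e_{ij}$ as possible. One of them then satisfies a non-trivial polynomial equation whose coefficients are holomorphic near $\alpha_{ij}$. It therefore grows at most polynomially near $\alpha_{ij}$, which is false.

Let $p_i$ be the perturbation whose $j$-th component is $e_{ij}$ for a link and $e_{ij}+e_{ij}^*$ for an internal spectrum. Let $P$ be the span of the $p_i$, and put $\theta_t=\theta_0+\sum_it_ip_i$ for $t\in\R^{N+1}$. We claim that there are no linearly independent $t^0,\dots,t^N$ for which each $\theta_{t^i}$ satisfies a polynomial relation over $\F^*$ on one common band. Otherwise, consider in the field $\M$ of that band the extension of $\F^*$ generated by the components of $\theta_0,\theta_{t^0},\dots,\theta_{t^N}$. Its transcendence degree is at most $N+(N+1)(N-1)<N(N+1)$. But it contains all the $e_{ij}$, a contradiction.

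Let $B_m$ be the set of $t$ for which $\theta_t$ satisfies a relation on a set of measure at least $1/m$. Among any $mN+1$ sets of such measure, some $N+1$ intersect in a band. So $B_m$ does not contain $mN+1$ vectors in general linear position. A maximal subset of $B_m$ in general position is therefore finite, and every point of $B_m$ lies in the span of at most $N$ of its elements. Hence $\bigcup_mB_m$ lies in countably many hyperplanes.
\end{proof}

\section{Construction of competing parameters}\label{app:rivals}
We use two facts about Banach spaces. A compact perturbation of a surjective bounded operator has closed range of finite codimension \cite[Chapter IV]{Kato}. By Lyusternik's theorem \cite{IT}, if $\Psi$ is continuously differentiable, $\Psi(0)=0$ and $\Psi'(0)$ is surjective, then for each $\zeta\in\ker\Psi'(0)$ there are zeros of $\Psi$ of the form $t\zeta+o(t)$ as $t\to0$.

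\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 2]
\textsc{Step 1: one frequency.} Let $X_1,\dots,X_q$ be a basis of $\B_G$ with polynomial coefficients, and let $\xi$ be a transcendence basis of $K_G$. By Lemma~\ref{lem:der}, the $X_i$ generically span the kernel of the Jacobian of $\xi$. Let $r=\dim\mathcal T(\B_G)$. The real coordinates on the Hermitian $O\times O$ matrices extend to complex linear coordinates on all matrices. Choose $r$ of them, denoted by $\pi$, so that the matrix
\[
\mathsf a=\big(\pi(X_1\Sigma),\dots,\pi(X_q\Sigma),\ (\pi(\partial\Sigma/\partial\omega_k))_{k\in V}\big)
\]
has a non-zero $r\times r$ minor.

There is a non-zero real polynomial $\Delta(x,x',\omega)$ such that, where $\Delta\ne0$, the following hold: $\Sigma$ is defined, this minor is non-zero, $\xi$ is a submersion, and the $X_i$ span the tangent spaces of its level sets. By Lemma~\ref{lem:free}, the continuous function $\Delta(H,H^*,d)$ is non-zero almost everywhere. Choose a finite union $J_+$ of closed arcs in the open upper half circle on which it has no zeros, such that $J=J_+\cup\overline{J_+}$ has measure greater than $1-\varepsilon$. Here the bar denotes complex conjugation.

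For small $\gamma\in\C^q$, let $\Phi_\gamma$ be the time-one flow of $\sum_i\gamma_iX_i$. For $z\in J_+$ and small $\zeta=(\gamma,\delta)\in\C^q\times\C^V$, put
\[
\sigma_z(\zeta)=\Sigma\big(\Phi_\gamma H(z),\ \overline{\Phi_\gamma H(z)},\ d(z)+2\,\re\delta\big).
\]
The flow stays in a level set of $\xi$. So the real derivative of $\sigma_z$ takes values in the Hermitian part of the complex span of the matrices $X_i\Sigma$, $X_i'\Sigma$ and $\partial\Sigma/\partial\omega_k$. Since $\B_G$ is balanced, this span has dimension at most $r$ at every point. Hence $\sigma_z$ has rank at most $r$.

On the other hand, the derivative of $\pi\sigma_z$ at $0$ is $\zeta\mapsto2\,\re(\mathsf a(z)\zeta)$, which has rank $r$. Near $0$, the derivatives of $\sigma_z$ and $\pi\sigma_z$ therefore have the same kernel, and $\sigma_z$ is constant on the local level sets of the submersion $\pi\sigma_z$. By the implicit function theorem with parameters and the compactness of $J_+$, there is a $\rho>0$ such that
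\begin{equation}\label{eq:level}
z\in J_+,\quad|\zeta|<\rho,\quad\pi\sigma_z(\zeta)=\pi\sigma_z(0)\quad\Longrightarrow\quad\sigma_z(\zeta)=\sigma_z(0).
\end{equation}

\textsc{Step 2: causal perturbations.} Let $\mathcal R$ be the algebra of restrictions to $J_+$ of functions in $\W$, with the quotient norm, and let $\mathcal R_\R$ consist of its real-valued elements. A smooth cut-off shows that $\mathcal R$ contains the constant $i$. By the local form of Wiener's theorem \cite{Katz}, its elements without zeros are invertible.

The image of $\W_+$ is dense in $\mathcal R$. Indeed, by Runge's theorem $1/z$ is a uniform limit of polynomials on a symmetric complex neighbourhood of $J$, and these polynomials can be taken real. After multiplication by a smooth cut-off the convergence holds in $C^2(S^1)$, and hence in $\W$. So the closure of the image of $\W_+$ is an algebra that contains $z$ and $1/z$.

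For small $\zeta=(\gamma,\delta)\in\W_+^q\times\W_+^V$, solve the polynomial differential equation that defines $\Phi_\gamma H$ in the Banach algebra $\W_+$. This gives a smooth family $\theta_\zeta=(\Phi_\gamma H,\ d+\delta+\delta^*)$ in $\Theta_G$. Define
\[
\Psi(\zeta)=\pi\big(\sd(\theta_\zeta)-\sd(\theta)\big)\big|_{J_+}\in\mathcal R_\R^r,\qquad\text{so that}\qquad\Psi'(0)\zeta=2\,\re(\mathsf a\zeta).
\]
By \eqref{eq:level}, each small zero of $\Psi$ gives a parameter with the same spectrum on $J_+$, and by conjugation on $J$.

We show that $\Psi'(0)$ is surjective. Choose a matrix $\mathsf b$ over $\W$ with $\mathsf{ab}=I$ on $J_+$. Let $\Pi_+$ and $\Pi_-$ be the projections of $\W$ onto the non-negative and the negative powers of $z$. For $y\in\W_+^r$ we have
\[
\Psi'(0)\,\Pi_+(\mathsf by)=2\,\re y-2\,\re\big(\mathsf a\,\Pi_-(\mathsf by)\big).
\]
The first term maps $\W_+^r$ onto $\mathcal R_\R^r$. The second is compact, because $y\mapsto\Pi_-(\mathsf by)$ has finite rank when $\mathsf b$ is a trigonometric polynomial and depends continuously on $\mathsf b$. So the range of $\Psi'(0)$ contains a closed subspace of finite codimension, and it is therefore closed. It is also dense, because $\W_+$ is dense in $\mathcal R$ and $\mathsf a$ has a right inverse over $\mathcal R$.

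\textsc{Step 3: moving the effect.} The row vector $\beta=((X_if)(H))_i$ is non-zero. Choose $z_0\in J_+$ such that $f$ is regular at $H(z_0)$ and $\beta(z_0)\ne0$. Since $\mathsf a(z_0)$ is surjective, the real subspace on which $\re(\mathsf a(z_0)\zeta)=0$ spans $\C^q\times\C^V$ over $\C$. So it contains a vector $\zeta_0=(\gamma_0,\delta_0)$ with $\beta(z_0)\gamma_0\ne0$.

The vector $\zeta_1=\zeta_0-\mathsf b\,\re(\mathsf a\zeta_0)$ has entries in $\mathcal R$, and it satisfies $\re(\mathsf a\zeta_1)=0$ and $\zeta_1(z_0)=\zeta_0$. Approximate it in $\mathcal R$ by a causal vector, and remove the small error in the linear equation by the open mapping theorem. This gives $\zeta=(\gamma,\delta)\in\ker\Psi'(0)$ with $\beta(z_0)\gamma(z_0)\neq0$. At the zeros $t\zeta+o(t)$ of $\Psi$, the value of the effect at $z_0$ is
\[
f(H(z_0))+t\,\beta(z_0)\gamma(z_0)+o(t).
\]
Hence the effect takes infinitely many values.
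\end{proof}

\section{Computing the largest balanced space}\label{app:algo}
\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 3]
Let $\B_0$ be the space of all vector fields, and put
\[
\B_{s+1}=\{X\in\B_s:X'\Sigma\in\mathcal T(\B_s)\}.
\]
Every balanced space is contained in each $\B_s$, and $\B_{s+1}=\B_s$ means that $\B_s$ is balanced. So $\B_{|D|}=\B_G$.

Fix $s$. Consider the vectors $a\in E^D$ in the $E$-span of the mirror image of $\B_s$ for which $\sum_ea_e\,\partial\Sigma/\partial x'_e\in\mathcal T(\B_s)$. They form the kernel of a matrix $N(y)=\sum_\alpha N_\alpha y^\alpha$, where $y=(x,\omega)$ and the $N_\alpha$ have entries in $K'$. The mirror image of $\B_{s+1}$ consists of the vectors in this kernel with entries in $K'$. It is therefore $\bigcap_\alpha\ker N_\alpha$.

Now intersect the kernels of $N(y^1),N(y^2),\dots$ for independent copies $y^i$ of $y$. If a new copy does not reduce the intersection, then a basis of the intersection that does not involve this copy is killed by every $N_\alpha$. So $|D|$ copies suffice to obtain $\bigcap_\alpha\ker N_\alpha$, with extended scalars.

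Take $|D|+1$ independent copies $(x^j,\omega^j)$ of the indeterminates, and work in the field that they generate over $\mathbb Q$. For every $j$, keep a basis of $\B_s$ at $x^j$. To update it, impose the linear condition above at the points $(x^i,x^j,\omega^i)$ for all $i\ne j$. This requires only the current bases and the first derivatives of $\Sigma$. By the previous paragraph, the result is $\B_{s+1}$ at $x^j$. At the end, test whether the gradient of $f$ at $x^1$ kills the final basis.

The procedure uses polynomially many field operations and zero tests. Keeping numerators and denominators separately turns each zero test into an identity test for an arithmetic circuit of polynomial size. Such a test can be carried out in randomised polynomial time with exponentially small error \cite{IM}.
\end{proof}

\end{document}
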